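# Permanent and Attainable Ordered 1-Medians under Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the ordered 1-medians of a network are determined when its edge lengths are arbitrary positive numbers. For unit vertex weights and any nonnegative multipliers $\lambda$, we give an explicit integer $\kappa(\lambda)$ such that a vertex is optimal for all edge lengths if and only if its deletion leaves no component with more than $\kappa(\lambda)$ vertices. We also compute the exact worst-case ratio of every vertex in polynomial time. On unweighted trees, the same integer characterizes the subtrees that always contain an optimum. If the multipliers are positive, every edge with more than $\kappa(\lambda)$ vertices on both sides contains all optima for suitable lengths. If, moreover, the first multiplier is the smallest, deciding whether some lengths make a given vertex the unique optimum is *NP*-complete at vertices of degree two and polynomial at all others. With vertex weights, deciding optimality for all lengths is strongly *coNP*-hard, even for trees and nondecreasing multipliers.

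*2010 Mathematics Subject Classification.* 90B10; 90B80; 90C27.

*Keywords.* Location problem, Ordered median function, Inverse optimization, Centroid, Complexity.

## 1. Introduction

The ordered median function sorts the distances from a facility to the customers and combines them with given multipliers. It includes the median, center, $k$-centrum and trimmed-mean objectives; see Nickel and Puerto [12]. The median has a special feature among these. By results of Zelinka [15] and Goldman [6], a vertex of a tree is a 1-median exactly when none of its branches carries more than half of the weight, so the edge lengths are irrelevant. For other multipliers the lengths usually matter. We first recall the settings in which their influence has been studied.

In the inverse problem, lengths are changed at minimum cost to make a given vertex optimal. Gassner [5] proved *NP*-hardness on trees for nondecreasing multipliers and solved the unweighted $k$-centrum case. Nguyen, Nguyen-Thu and Hung [11] treated the convex problem on trees with relaxed modification bounds. Pham and Nguyen [13] proved that the inverse anti-$k$-centrum problem is *NP*-hard on trees. Nguyen [10] studied paths and stars, and asked about unweighted paths with general multipliers.

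In robust location, Chen and Lin [2] and Averbakh [1] considered minmax regret problems with interval edge lengths, for the classical objectives. Puerto, Rodríguez-Chía and Tamir [14] considered ordered medians with uncertain weights. In mechanism design, the median of points on a line is known to approximate the $L_p$ objective within $2^{1-1/p}$; see Feigenbaum, Sethuraman and Ye [3]. Hastings [7] bounded the ratio of the coordinate-wise median for all monotone symmetric norms.

Our starting point is Proposition 4.3 of [10]. It says that the center of an unweighted star is an ordered 1-median whenever no multiplier exceeds the sum of the others. Here too the lengths are irrelevant, although the objective need not be convex. This suggests a question that we have not found in the literature: *which locations are ordered 1-medians for all edge lengths, and which for some?* In terms of the inverse problem, we ask when no modification is ever needed and when no modification can help.

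Section 2 fixes the notation. Section 3 answers the first half of the question for all unweighted networks and all nonnegative multipliers. It thereby extends the star result and the unweighted centroid theorem. Section 4 treats the second half on unweighted trees, for edges under positive multipliers and for vertices when, in addition, the first multiplier is the smallest. As a consequence, the inverse problem on unweighted paths with general multipliers is *NP*-hard. Section 5 shows that vertex weights make the first half of the question hard as well.

## 2. Problem Definition and Optimality Criterion

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices. Edge lengths are always positive. A *point* is a vertex or an interior point of an edge, and $d$ is the shortest-path distance. Fix a nonzero vector $\lambda\in\mathbb R^n_+$. For $y\in\mathbb R^n_+$ with sorted entries $y_{(1)}\le\dots\le y_{(n)}$, put
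$$F(y)=\sum_{i=1}^n\lambda_i y_{(i)}.$$
This function is continuous, positively homogeneous and nondecreasing in each entry. Given vertex weights $w_z>0$, an *ordered 1-median* is a point minimizing
$$f(x)=F\big((w_z\,d(x,z))_{z\in V}\big).$$
All weights are 1 in Sections 3 and 4.

We write $\lambda(S)=\sum_{i\in S}\lambda_i$ and $[i,j]=\{i,\dots,j\}$, which is empty if $j<i$. Further,
$$\lambda[i,j]=\lambda([i,j]),\qquad \Lambda=\lambda[1,n],\qquad L(i)=\lambda[i+1,n].$$
The sum of the $j$ largest numbers among $\lambda_{m+1},\dots,\lambda_n$ is denoted by $M_j(m)$.

A *branch* at a vertex $v$ is the vertex set of a component of $G-v$. A point *belongs to* a branch if it is one of its vertices or is interior to an edge with an end in it. Let $s(v)$ be the size of a largest branch at $v$. A *centroid* is a vertex minimizing $s(v)$. In a tree, a centroid has $s(v)\le n/2$.

The following known criterion is needed only in Section 5. A permutation is *feasible* if it sorts the weighted distances from $v$ nondecreasingly.

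**Theorem 2.1.** (Optimality criterion, see [5, 9] and [10, Theorem 2.1]) *Let $G$ be a tree and $\lambda_1\le\dots\le\lambda_n$. A vertex $v$ is an ordered 1-median if and only if every branch $B$ at $v$ admits a feasible permutation $\sigma$ with*
$$\sum_{\sigma(i)\in B}\lambda_iw_{\sigma(i)}\le\sum_{\sigma(i)\notin B}\lambda_iw_{\sigma(i)}.$$

We study three notions, none of which depends on given lengths.

1. A vertex is *permanent* if it is an ordered 1-median for all edge lengths.
2. The *worst-case ratio* of $v$ is the least $\rho\ge1$ such that $f(v)\le\rho f(x)$ for all lengths and all points $x$. It is $\infty$ if no such $\rho$ exists.
3. A vertex is *attainable* if it is the unique ordered 1-median for some edge lengths.

In algorithmic statements, the multipliers are rational and part of the input.

## 3. Permanent Ordered 1-Medians on Unweighted Networks

### 3.1. General multipliers

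For $1\le s\le n-1$, let $\rho_\lambda(s)\in[1,\infty]$ be the least $\rho\ge1$ such that
$$F(a,\,b+\mathbf 1)\le\rho\,F(a+\mathbf 1,\,b)\tag{1}$$
for all $b\in\mathbb R_+^s$ and all $a\in\mathbb R_+^{n-s}$ with at least one zero entry.

**Lemma 3.1.** *Let $B$ be a branch at $v$ of size $s$, and let $1\le\rho<\infty$. Then $f(v)\le\rho f(x)$ holds for all lengths and all points $x$ belonging to $B$ if and only if $\rho\ge\rho_\lambda(s)$. Moreover, $\rho_\lambda(s)$ is nondecreasing in $s$.*

*Proof.* Let $x$ belong to $B$ and put $t=d(v,x)$. Define $a_z=d(v,z)/t$ for $z\notin B$ and $b_z=d(x,z)/t$ for $z\in B$. Then $a_v=0$. We have $d(x,z)=d(v,z)+t$ outside $B$, and $d(v,z)\le d(x,z)+t$ inside $B$. Hence
$$f(v)\le tF(a,b+\mathbf 1),\qquad f(x)=tF(a+\mathbf 1,b),$$
which proves sufficiency.

For necessity, continuity allows us to assume that $a$ has distinct entries and $b$ has distinct positive entries. Choose an edge $vu$ with $u\in B$. Take a spanning tree of $G-B$ rooted at $v$ and a spanning tree of $B$ rooted at $u$. Assign the entries of $a$ to the first tree and those of $b$ to the second, increasing away from the roots. Give each tree edge the difference of its two labels as length, give $vu$ the length $1+b_u$, and make every other edge longer than all of these together. Let $x$ be the point of $vu$ at distance 1 from $v$. The distance vectors of $v$ and $x$ are $(a,b+\mathbf 1)$ and $(a+\mathbf 1,b)$, so (1) follows.

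Finally, take vectors $a,b$ for the value $s-1$. Remove an entry $a_i$ from $a$, keeping a zero entry, and append $a_i+1$ to $b$. This gives vectors for the value $s$. The right side of (1) is unchanged and the left side does not decrease. □

We next make (1) finite. A *chain* is a coordinatewise increasing sequence of distinct integer points
$$(0,0)=(P_0,Q_0),\ (P_1,Q_1),\ \dots,\ (P_t,Q_t)=(n-s,s)\qquad\text{with }P_1\ge1.$$

**Lemma 3.2.** *For $1\le\rho<\infty$, we have $\rho\ge\rho_\lambda(s)$ if and only if every chain satisfies*
$$\sum_{k=1}^tL(P_k+Q_{k-1})\le\rho\sum_{k=1}^tL(P_{k-1}+Q_k).\tag{2}$$

*Proof.* We use the standard device of rounding at a common threshold. The map $\xi\mapsto\lfloor\xi+\tau\rfloor$ is nondecreasing, and its average over $\tau\in[0,1)$ is $\xi$. Therefore
$$F(y)=\int_0^1F(\lfloor y+\tau\mathbf 1\rfloor)\,d\tau .$$
The rounding fixes 0 and commutes with adding 1. So it suffices to check (1) for integer vectors.

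For a nonnegative integer vector $y$ we have $F(y)=\sum_{k\ge1}L(|\{i:y_i<k\}|)$. Put $P_k=|\{i:a_i<k\}|$ and $Q_k=|\{i:b_i<k\}|$. Then (1) becomes (2), except that points may repeat. Every chain arises in this way. A repetition adds the same number to both sums, so it cannot destroy (2). □

Regard the possible steps of a chain as arcs of an acyclic digraph. Give the arc from $(P,Q)$ to $(P',Q')$ the length $L(P'+Q)-\rho L(P+Q')$. Then (2) says that no path from $(0,0)$ to $(n-s,s)$ has positive length. Thus $\rho_\lambda(s)$ is the minimum of $\rho\ge 1$ subject to
$$\varphi(0,0)=0,\qquad \varphi(n-s,s)\le0,\qquad \varphi(P',Q')-\varphi(P,Q)\ge L(P'+Q)-\rho L(P+Q')\ \text{ for all arcs}.$$
This is a linear program of polynomial size, and it is infeasible exactly when $\rho_\lambda(s)=\infty$. Together with Lemma 3.1, we obtain the following result.

**Theorem 3.3.** *In an unweighted network, the worst-case ratio of $v$ equals $\rho_\lambda(s(v))$ and can be computed in polynomial time. In particular, a centroid has the smallest worst-case ratio among all vertices, for every $\lambda\ge0$ simultaneously.*

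Let $\kappa=\kappa(\lambda)$ be the largest $s\in[1,n-1]$ with $\rho_\lambda(s)=1$, and let $\kappa=0$ if there is none.

**Theorem 3.4.** (Permanence criterion) *A vertex of an unweighted network is permanent if and only if each of its branches has at most $\kappa(\lambda)$ vertices. For $s\in[1,n-1]$, we have $s\le\kappa(\lambda)$ if and only if*
$$\lambda[1,q]+\lambda[p+1,p+q]+2M_{s-q}(p+q)\le\Lambda\qquad\text{for all }p\in[1,n-s],\ q\in[0,s].\tag{3}$$

*Proof.* The first statement follows from Lemma 3.1. For the second, consider (2) with $\rho=1$. A step of a chain from $(P,Q)$ to $(P+p,Q+q)$, with $m=P+Q$, contributes
$$L(m+p)-L(m+q)=\lambda[m+1,m+q]+\lambda[m+p+1,m+p+q]-\lambda[m+1,m+p+q]$$
to the difference of the two sides. The subtracted terms add up to $\Lambda$ along the chain. If the first step is $(p,q)$, the whole difference is therefore
$$\lambda[1,q]+\lambda[p+1,p+q]+\lambda(S_1)+\lambda(S_2)-\Lambda,$$
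where $S_1,S_2\subseteq[p+q+1,n]$ both have $s-q$ elements. This is at most the left side of (3) minus $\Lambda$. Equality holds for a suitable chain whose later steps are all $(1,0)$ or $(0,1)$, because such chains realize every choice of $S_1=S_2$. □

All values $M_j(m)$ can be tabulated in $O(n^2)$ time. So (3) can be tested in $O(n^2)$ time, and binary search finds $\kappa$ in $O(n^2\log n)$ time.

**Corollary 3.5.**

1. *$\kappa\ge1$ if and only if $2\lambda_i\le\Lambda$ for all $i\ge2$.*
2. *If $\lambda_1$ is a smallest multiplier, then for $s\in[1,n-1]$ we have $s\le\kappa$ if and only if $2M_s(1)\le\Lambda$.*

*Proof.* For $s=1$, the inequalities (3) with $q=1$ always hold, and those with $q=0$ give part 1. In part 2, the condition is the case $p=1$, $q=0$ of (3). It implies the other cases, because the left side of (3) adds two sums of $s$ multipliers, each at most $M_s(1)$. □

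Part 1 is the star condition of [10, Proposition 4.3 and Lemma 4.4], where our $\lambda_1$ is called $\lambda_0$. Part 2 gives $\kappa=\lfloor n/2\rfloor$ for the median, which is the centroid theorem. It gives $\kappa=\lfloor k/2\rfloor$ for the $k$-centrum and for every 0/1 vector with $k$ ones and $\lambda_1=0$. In general, however, permanence is not a matter of local optimality.

**Example 3.6.** Take $\lambda=(3,3,1,1,1)$ on the path $v_1,\dots,v_5$. For all lengths, $f$ leaves $v_3$ with slope at least $9-2(3+1)=1$ in both directions. So $v_3$ is always a strict local minimum. For $s=2$, all inequalities (3) with $q\le1$ hold, but $p=1$, $q=2$ gives $10>9$. Hence $\kappa=1$ and $v_3$ is not permanent. Indeed, the lengths $10,10,10,1$ give $f(v_3)=71$ and $f(v_4)=63$.

### 3.2. Convex case

For nondecreasing multipliers the ratio has a closed form. Let $H(j)=L(n-j)$ be the sum of the last $j$ multipliers.

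**Theorem 3.7.** *If $\lambda_1\le\dots\le\lambda_n$, then*
$$\rho_\lambda(s)=\max\Big\{1,\ \max_{0\le q\le s}\frac{H(s)+H(q)}{H(n-s+q)}\Big\}.$$

*Proof.* Call the right side $\rho$. If $b'$ is a 0/1 vector with $q$ ones, then $F(0,b'+\mathbf 1)=H(s)+H(q)$ and $F(\mathbf 1,b')=H(n-s+q)$. Hence $\rho_\lambda(s)\ge\rho$.

Conversely, let $a,b$ be integer vectors, which suffices by the proof of Lemma 3.2. Put $b'=\min\{b,\mathbf 1\}$ and $y=(a,b-b')$. The 0/1 vector $(\mathbf 1,b')$ equals 1 on the support of $y$, so one permutation sorts both vectors. Thus $F(a+\mathbf 1,b)=F(\mathbf 1,b')+F(y)$. Since $F$ is subadditive for nondecreasing multipliers,
$$F(a,b+\mathbf 1)\le F(0,b'+\mathbf 1)+F(y)\le\rho F(\mathbf 1,b')+F(y)\le\rho F(a+\mathbf 1,b).\qquad\square$$

For $s\le n/2$ the ratio is at most 2, in line with the bounds on the line in [3]. For the $k$-centrum and $s\le n/2$ it equals $\min\{2,\max\{1,2s/k\}\}$.

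## 4. Attainable Locations on Unweighted Trees

Throughout this section $G=T$ is a tree. Since $f$ need not be convex, we require a way to exclude distant competitors. We do so by placing the vertices at rapidly growing distances from a base point $o$.

Number the vertices $z_1,\dots,z_n$ so that the numbers increase along every path starting at $o$. If $o$ is a vertex, then $z_1=o$. Put $\pi(z_j)=j$. We allow at most one exception, called a *tie* at $i$: if $z_i$ and $z_{i+1}$ lie in different components of $T-o$, we may put $\pi(z_{i+1})=i$. The map $\pi$ is a *ranking* from $o$. For $R>1$, its *standard lengths* are those with $d(o,z)=R^{\pi(z)}$ for all vertices $z\neq o$.

**Lemma 4.1.** *Let $\pi$ be a ranking from $o$. Let $yz$ be an edge that does not have $o$ in its interior, with $y$ nearer to $o$. Put $j=\pi(z)$, and let $\gamma$ be the sum of $\lambda_{\pi(z')}$ over the vertices $z'\ne z$ whose path to $o$ passes through $z$. Assume that*
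$$\eta:=\Lambda-\max\{\lambda_1,\lambda_j\}-\lambda_j-2\gamma>0\qquad\text{and}\qquad R>1+4\Lambda/\eta.$$
*Assume also that $d(o,z')=R^{\pi(z')}$ whenever $\pi(z')\ge j$, and $d(o,z')\le R^{j-1}$ otherwise. Then $f(x)>f(y)$ for every point $x\ne y$ of the edge.*

*Proof.* See Appendix. □

### 4.1. Subtrees and edges

Suppose that $s\in[1,n-1]$ and $s>\kappa$. By Theorem 3.4 there are $p\in[1,n-s]$, $q\in[0,s]$ and a partition $[p+q+1,n]=S\cup S'$ with $|S|=s-q$ such that
$$\lambda[1,q]+\lambda[p+1,p+q]+2\lambda(S)>\Lambda.\tag{4}$$
Subtracting both sides from $2\Lambda$ gives
$$\lambda[1,p]+\lambda[q+1,p+q]+2\lambda(S')<\Lambda.\tag{5}$$

**Theorem 4.2.** *Let $\lambda\ge0$. A subtree $K$ of an unweighted tree $T$ contains an ordered 1-median for all edge lengths if and only if every component of $T-K$ has at most $\kappa(\lambda)$ vertices.*

*Proof.* Each component of $T-K$ is a branch at some vertex of $K$, so sufficiency follows from Lemma 3.1.

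Conversely, let a component $B$ of size $s>\kappa$ be attached to $v\in K$ by the edge $e$. Put $A=V\setminus B$, and take $p,q,S,S'$ as above. Choose a ranking from $v$, without a tie, that gives the ranks $[1,p]\cup S'$ to $A$ and the other ranks to $B$. Choose distances from $v$ that increase with the rank, as follows:

- the vertices of rank at most $p$ have distances in $[0,\varepsilon)$;
- the vertices of rank in $[p+1,p+q]$ have distances in $(1,1+\varepsilon)$;
- the vertex of rank $j>p+q$ has distance $R^j$, with $R$ large.

Let $x$ be the point of $e$ at distance 1 from $v$. As $\varepsilon\to0$,
$$f(v)-f(x)\ \to\ \lambda[p+1,p+q]-\lambda[q+1,p+q]+\lambda(S)-\lambda(S'),$$
and this limit is positive by (4). Since $f$ is $\Lambda$-Lipschitz, no point within $\varepsilon$ of $v$ is optimal when $\varepsilon$ is small.

Every other point of the subtree induced by $A$ lies on an edge $yz$ with $\pi(z)\in S'$ and differs from its nearer end $y$. For this edge, (5) gives $\eta\ge\Lambda-\lambda_1-2\lambda(S')>0$. By Lemma 4.1 the point is not optimal. Hence $K$ contains no ordered 1-median. □

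Call an edge a *core edge* if it has more than $\kappa$ vertices on both sides. Root $T$ at a centroid. The far side of each edge is then a smaller side, so the core edges, if there are any, form a subtree containing the root. By Theorem 4.2, this is the unique minimal subtree that always contains an ordered 1-median. If there are no core edges, the centroid is permanent.

A nonconvex optimum can jump as the lengths vary, so it might conceivably skip some core edges. For positive multipliers it does not.

**Theorem 4.3.** *Let $\lambda_1\ge0$ and $\lambda_2,\dots,\lambda_n>0$. For every core edge $e$ of an unweighted tree there are edge lengths for which all ordered 1-medians lie on $e$.*

*Proof.* Let $A$ and $B$ be the sides of $e$, of sizes $r$ and $s$. Put $\theta=(\Lambda-\lambda_1)/2$. For nonempty $X\subseteq[1,n]$, write $\lambda^-(X)=\lambda(X\setminus\{\min X\})$, and call $X$ *light* if $\lambda^-(X)<\theta$. If $X$ and its complement $X^c$ are nonempty, positivity gives $\lambda^-(X)+\lambda^-(X^c)<2\theta$. So at least one of them is light.

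*Step 1: there are light sets of sizes $r$ and $s$.* Since $s>\kappa$, we have (5). The sets $X_1=[1,p]\cup S'$ and $X_2=[q+1,p+q]\cup S'$ have size $r$, and (5) gives
$$\lambda^-(X_1)+\lambda^-(X_2)<\Lambda-\lambda_1=2\theta.$$
So one of them is light. By symmetry, there is also a light set of size $s$.

*Step 2: a nearly balanced set.* Let $\lambda_m$ be largest among $\lambda_2,\dots,\lambda_n$, and put $I=[2,n]\setminus\{m\}$. Then $\lambda(I)=2\theta-\lambda_m$. We claim that some $Z\subseteq I$ with $|Z|=s-1$ satisfies
$$\theta-\lambda_m<\lambda(Z)<\theta.\tag{6}$$
Take a light set of size $s$ and remove its minimum. If the result contains $m$, replace $m$ by an unused element of $I$. This gives an $(s-1)$-subset of $I$ with sum below $\theta$. In the same way we get an $(r-1)$-subset of $I$ with sum below $\theta$. Its complement in $I$ is an $(s-1)$-subset with sum above $\theta-\lambda_m$.

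Pass from the first $(s-1)$-subset to the second by exchanging one element at a time. By positivity, each exchange changes the sum by less than $\lambda_m$. The first set with sum above $\theta-\lambda_m$ therefore satisfies (6).

*Step 3: the ranking.* By (6), the complement of $Z\cup\{m\}$ is light, and $Z\cup\{1\}$ is light. Transform $Z\cup\{m\}$ into $Z\cup\{1\}$ by steps that replace an element $i+1$ by an absent element $i$. Let $Y$ be the first light set in this sequence, and let $o$ be an interior point of $e$.

If $Y=Z\cup\{m\}$, choose a ranking from $o$ that gives the ranks $Y$ to $B$ and $Y^c$ to $A$. Otherwise $Y$ arises from a set $X$ that is not light by replacing some $i+1$ by $i$. Then $X^c$ is light. Give the numbers $X$ to $B$ and $X^c$ to $A$, and introduce a tie at $i$. The rank sets of $B$ and $A$ are now $Y$ and $X^c$. In both cases, both sides have light rank sets.

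Take the standard lengths with large $R$. For an edge $yz\ne e$, neither $z$ nor a vertex beyond it has the least rank on its side. Hence $\lambda_{\pi(z)}+\gamma<\theta$, and so $\eta>\Lambda-\lambda_1-2\theta=0$. By Lemma 4.1, no point outside $e$ is optimal. □

**Remark 4.4.** Positivity cannot be dropped from Theorem 4.3. Take $\lambda=(0,1,1,0,\dots,0)$ on a path with $n\ge4$ vertices. Then $\kappa=1$, so core edges exist. The value $f(x)$ is at least the smallest length of a subpath with three vertices. This bound is attained on a whole neighborhood of the middle vertex of such a subpath. Thus the ordered 1-medians never all lie on one edge.

### 4.2. Vertices

In this subsection we assume
$$0<\lambda_1\le\lambda_i\qquad\text{for all }i.\tag{7}$$
The multipliers $\lambda_2,\dots,\lambda_n$ may be in any order. We use rankings from the given vertex $v$, and allow a tie at $i$ only if $\lambda_i<\lambda_{i+1}$. The *load* of a branch $B$ is $\sum_{z\in B}\lambda_{\pi(z)}$, and $B$ is *overloaded* if its load is at least $\Lambda/2$. The loads add up to at most $\Lambda-\lambda_1<\Lambda$. So at most one branch is overloaded.

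**Lemma 4.5.** (Attainability criterion) *Under (7), $v$ is attainable if and only if some ranking from $v$ has no overloaded branch.*

*Proof.* Given such a ranking, (7) shows that $\eta>0$ for every edge. By Lemma 4.1, the standard lengths with large $R$ make $v$ the unique optimum.

Conversely, let $v$ be the unique optimum for some lengths. Sorting the vertices by distance from $v$ gives a ranking without a tie. Suppose that it has an overloaded branch $B$. Reorder equidistant vertices so that those of $B$ come first. The initial slope of $f$ from $v$ into $B$ is $\Lambda$ minus twice the load of $B$ in this new order. The slope is positive, so $B$ is no longer overloaded.

Carry out the reordering by adjacent transpositions, each moving a vertex of $B$ ahead of a vertex of another branch. At some transposition, say of the numbers $i$ and $i+1$, the branch $B$ stops being overloaded. Then $\lambda_i<\lambda_{i+1}$. Tie these two vertices instead. Now $B$ has its load from after the transposition, and every other branch has its load from before it. None is overloaded. □

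A leaf is never attainable, since its only branch has load $\Lambda-\lambda_1\ge\Lambda/2$. Degree two is the hard case.

**Theorem 4.6.** *Under (7), deciding whether a vertex of degree two in an unweighted tree is attainable is NP-complete, even for the middle vertex of a path. The problem remains NP-hard if uniqueness of the optimum is not required.*

*Proof.* By Lemma 4.5, a ranking is a certificate. For hardness, let $c_1\ge\dots\ge c_{2h}$ be positive integers with sum $2C$. It is *NP*-complete to decide whether $h$ of them have sum $C$; see [4, Problem SP12]. Let $v$ be the middle vertex of a path with $2h+1$ vertices, and let $\lambda=(1,c_1,\dots,c_{2h})$. Then $\Lambda=2C+1$.

A solution gives a ranking in which both loads are $C$, so $v$ is attainable.

Conversely, let $v$ be an ordered 1-median for some lengths, and sort the vertices by distance from $v$. Since $\lambda_2\ge\dots\ge\lambda_n$, moving the vertices of one branch to the front among equidistant vertices does not lower its load. Both initial slopes at $v$ are nonnegative, so both loads are at most $\Lambda/2=C+\frac12$. They are integers with sum $2C$, hence both equal $C$. □

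**Corollary 4.7.** *The inverse ordered 1-median problem on unweighted paths with general multipliers and uniform costs is NP-hard. Even deciding its feasibility is NP-hard.*

*Proof.* Use the instance above. Start with unit lengths, forbid reductions, and allow each edge to grow to $R^n$, where $R=4\Lambda+2$. If the partition instance is solvable, then $\eta\ge1$ for all edges, and the standard lengths form a feasible solution. Otherwise no lengths make $v$ optimal. □

With a third branch, the partition difficulty disappears. A ranking is specified, as far as loads are concerned, by distributing the numbers $2,\dots,n$ among the branches according to their sizes and choosing at most one tie. Call a number $j$ *special* if $\lambda_j>\Lambda/4$ or if it is one of the two numbers in the tie. Call it *free* otherwise. There are at most five special numbers.

A *pattern* consists of the choice of tie, if any, and an assignment of the special numbers to branches. It must respect the branch sizes and put the two tied numbers in different branches. A pattern *passes* if each branch, considered on its own and filled up with the free numbers of smallest multipliers, is not overloaded.

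**Lemma 4.8.** *Assume (7) and $\deg v\ge3$. A ranking without an overloaded branch exists if and only if some pattern passes.*

*Proof.* The pattern of such a ranking clearly passes. Conversely, take a passing pattern and distribute the free numbers arbitrarily. Suppose that a branch $B$ is overloaded. Exchange free numbers between $B$ and the other branches, one pair at a time, until $B$ holds those of smallest multipliers.

Consider the first exchange after which $B$ is not overloaded. Say that $B$ gives $k$ to $B'$ and receives $k'$. If $B'$ is not overloaded afterwards, we are done. Otherwise return to the state just before this exchange. Let $\beta$ and $\beta'$ be the loads of $B$ and $B'$, and let $N$ be the total load of all other branches. Then
$$\beta\ge\Lambda/2,\qquad \beta'+\lambda_k-\lambda_{k'}\ge\Lambda/2,\qquad \beta+\beta'+N<\Lambda.\tag{8}$$
If there is a tie at $i$ involving a branch other than $B$ and $B'$, remove it. Give $i+1$ to that branch and $i$ to the other branch of the tie. This leaves $\beta$ and $\beta'$ unchanged, and (8) remains true with the new value of $N$.

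From (8) we get $N<\lambda_k\le\Lambda/4$ and $\beta'+N<\Lambda/2$. Choose a third branch $B''$ and a number $k''$ in it. This number is not tied. Give $k'$ to $B$, give $k$ to $B''$, and give $k''$ to $B'$. Then $B$ is not overloaded, by the choice of the exchange. The load of $B'$ is at most $\beta'+N<\Lambda/2$. Every remaining branch has load at most $N+\lambda_k<\Lambda/2$. □

**Algorithm 1** Decides attainability of a vertex of degree at least three.

> **Input:** An unweighted tree, a vertex $v$ with $\deg v\ge3$, and multipliers satisfying (7).
>
> **for** each pattern **do**
>
> &emsp;**if** the pattern passes **then** construct a ranking as in Lemma 4.8, return its standard lengths, and stop.
>
> **end for**
>
> **Output:** Lengths that make $v$ the unique ordered 1-median or, if no pattern passes, the answer that none exist.

There are $O(n^6)$ patterns, each tested in polynomial time, and the construction uses $O(n)$ exchanges. An integer $R$ satisfying Lemma 4.1 for all edges can be chosen with polynomial encoding length. The standard lengths then have polynomial encoding length too. We have proved the following.

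**Theorem 4.9.** *For unweighted trees and multipliers satisfying (7), attainability of a vertex of degree different from two can be decided in polynomial time. Suitable lengths can be found in polynomial time whenever they exist.*

## 5. Permanent Ordered 1-Medians on Weighted Trees

For the median, Goldman's criterion allows vertex weights. For ordered medians, no efficiently checkable criterion does so unless $P=NP$. The reduction below adapts an idea used for single-machine scheduling with nonlinear costs by Höhn and Jacobs [8].

**Theorem 5.1.** *Deciding whether a vertex of a weighted tree is permanent is strongly coNP-hard, even for the center of a subdivided star and nondecreasing multipliers.*

*Proof.* Take an instance of 3-Partition [4]. It consists of integers $c_1,\dots,c_{3h}$ with $h\ge2$, sum $hD$ and $D/4<c_i<D/2$. The question is whether they split into $h$ groups of sum $D$. Put
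$$\Gamma=\sum_{t=1}^{hD}\lceil t/D\rceil=Dh(h+1)/2.$$
Attach to a center $v$ one path with $c_i$ vertices for each $i$, called leg $i$, and one further leaf $u$. Thus $n=hD+2$. The leaf of leg $i$ has weight $1+c_i$, the vertex $u$ has weight $(2\Gamma+1)/h$, and all other weights are 1. Set
$$\lambda_1=0,\qquad \lambda_{t+1}=\lceil t/D\rceil\quad(1\le t\le hD),\qquad \lambda_n=h.$$
We apply Theorem 2.1. For leg $i$, the left side of the criterion is at most $2hc_i<hD$. The right side is at least $\Lambda-hc_i>\Gamma-hD/2\ge hD$. So only the branch $\{u\}$ can violate the criterion.

Fix any lengths and any feasible permutation. The vertex $v$ comes first, and weighted distances increase strictly along each leg. Number the leg vertices $1,\dots,hD$ in their order of appearance, and let $t_i$ be the number of the leaf of leg $i$. For the branch $\{u\}$, the left side is at most $2\Gamma+1$. The right side is at least
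$$\Gamma+\sum_ic_i\lceil t_i/D\rceil .$$
Every vertex of leg $i$ has number at most $t_i$, so the last sum is at least $\Gamma$. Equality holds only if each leg lies within one of the intervals $[(g-1)D+1,gD]$, which yields a 3-partition. If none exists, the right side is thus at least $2\Gamma+1$, and $v$ is permanent.

If a 3-partition exists, list $v$ first, then the legs group by group, each from $v$ outwards, and finally $u$. Put the $j$-th vertex at distance $R^j$ from $v$ for $j\ge2$, where $R$ exceeds all weights. This list is the only feasible permutation. It gives left side $2\Gamma+1$ and right side $2\Gamma$, so $v$ is not permanent. □

## 6. Conclusions and Outlook

For unit weights, the single integer $\kappa(\lambda)$ determines the permanent vertices of every network and the subtrees of a tree that always contain an optimum. For positive multipliers, every core edge can be made to contain all optima. Under (7), the corresponding question for vertices is hard at degree two and polynomial at all other degrees.

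The following questions remain open.

- When some multipliers vanish, can every core edge still be made to contain at least one ordered 1-median?
- Is attainability at degree at least three polynomially decidable without assumption (7)?
- How hard is it to decide whether a vertex of an unweighted tree is optimal for all lengths within prescribed intervals, for general multipliers?

## Appendix

*Proof of Lemma 4.1.* Since $\eta\le\Lambda$, we have $R>5$. Put $\delta=R^{j-1}$, and let $\ell\ge(R-1)\delta$ be the length of $yz$. Let $x$ be the point of this edge at distance $t\in(0,\ell)$ from $y$. Then $0<d(o,x)\le R^j$. We determine the positions, in the order of distances from $x$, of $z$ and of the vertices beyond it.

1. A vertex of rank $k>j$ has distance in $[R^k-R^j,R^k+R^j]$ from $x$. A vertex of rank at most $j$ has distance at most $2R^j$. So the vertices of rank above $j$ come last, in the order of their ranks. If a vertex beyond $z$ is tied, it is nearer to $x$ than its partner, whose path to $x$ passes through $o$. Hence each vertex $z'$ beyond $z$ has position $\pi(z')$.

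2. The vertex $z$ has distance $\ell-t$ from $x$ and is nearer than its tied partner, if it has one. Exactly $j-1$ vertices have smaller rank, and their distances from $x$ lie in $[t,t+2\delta]$. Hence $z$ has position $j$ for $t<\ell/2-\delta$ and position 1 for $t>\ell/2$.

As $t$ grows, the distances to $z$ and to the vertices beyond it decrease at unit rate, and all other distances increase at unit rate. The slope of $f$ is therefore

- $g_1=\Lambda-2\lambda_j-2\gamma$ on $(0,\ell/2-\delta)$;
- at least $-\Lambda$ on $(\ell/2-\delta,\ell/2)$;
- $g_2=\Lambda-2\lambda_1-2\gamma$ on $(\ell/2,\ell)$.

By the definition of $\eta$, we have $\eta\le g_1\le\Lambda$ and $g_1+g_2\ge2\eta$. Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ and slopes $g_1,-\Lambda,g_2$ on these three intervals. Then $f(x)-f(y)\ge\psi(t)$ for all $t\in[0,\ell]$. Since $\ell>4\Lambda\delta/\eta\ge4\delta$,
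$$\psi(\ell/2-\delta)>0,\qquad \psi(\ell/2)\ge\eta\ell/2-2\Lambda\delta>0,\qquad \psi(\ell)\ge\eta\ell-2\Lambda\delta>0.$$
Thus $\psi$ is positive on $(0,\ell]$, which proves the lemma. □
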